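\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}

\title{A Finite-Difference Proof of the\\ General Policy Gradient Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the \emph{general policy gradient theorem} of Ciosek and Whiteson, which treats stochastic and deterministic policies together. The formula in that theorem holds exactly when every gradient is replaced by a finite difference. In this form it is a single telescoping sum, and the theorem follows by bounded convergence. The proof needs no lemma about the occupancy measure, no unrolled recursion and no estimate of how the state distribution changes with the policy. We also determine the regularity that the theorem requires. If its smoothness hypothesis is read one state at a time, the theorem is false. Our proof assumes that the difference quotients of the value function are bounded, and we show that this is necessary for the policy gradient to exist for every initial distribution.
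\end{abstract}

\section{Introduction}
Policy gradient methods improve a parameterized policy by following the gradient of its expected return. They depend on formulas that express this gradient as an average over the states the policy visits. \citet{sutton2000} gave such a formula for stochastic policies, and \citet{silver2014} gave one for deterministic policies. \citet{ciosek2018,ciosek2020} obtained both from a \emph{general policy gradient theorem}, which places no restriction on the form of the policy.

The usual derivations of these formulas each pass through an intermediate result. Some differentiate the Bellman equation and unroll the recursion that results. Others start from a performance difference identity and then control the state distribution of the perturbed policy. Ciosek and Whiteson first prove a balance equation for the occupancy measure and then apply it to the gradient of the value function.

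This article proves the general theorem directly from the definitions. We hold the distribution of trajectories fixed, perturb only the value functions, and differentiate last. Before differentiation, the formula is a telescoping sum. The identity so obtained is a form of the performance difference lemma of \citet{kakade2002}, and we claim no credit for it or for the telescoping. Our observation is that the general theorem is its derivative, term by term. Section~\ref{sec-related} compares the arguments.

We make two contributions. The first is the proof (Section~\ref{sec-main}). The second is to show that it has the full strength available (Section~\ref{sec-reg}). The original statement assumes that the value function is bounded, measurable in the state and continuously differentiable in the parameters. If differentiability is meant in the supremum norm, Theorem~\ref{th-main} contains that statement. If it is meant separately at each state, the statement has a counterexample, and Theorem~\ref{th-main} covers exactly the cases in which its conclusion holds for all initial distributions.

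\section{Background}
\label{sec-bg}
Consider a Markov decision process with measurable state and action spaces $S$ and $A$, mean reward $R(a,s)$, transition kernel $p(s'\mid a,s)$, initial distribution $p_0$ and discount factor $\gamma\in[0,1)$. A policy $\pi_\theta(a\mid s)$ is any probability kernel from $S$ to $A$, so Dirac measures are allowed. The parameter $\theta$ ranges over an open subset of $\mathbb{R}^n$. We write $V_\theta(s)$ for the expected discounted return of $\pi_\theta$ from $s$, and define
\begin{equation}
\label{eq-defs}
Q_\theta(a,s)=R(a,s)+\gamma\int_{s'}dp(s'\mid a,s)\,V_\theta(s'),
\qquad
J_\theta=\int_s dp_0(s)\,V_\theta(s).
\end{equation}

Fix a parameter $\theta_0$ and let $\pi=\pi_{\theta_0}$. The expectation $\E$ always refers to a trajectory of this policy, that is, $s_0\sim p_0$, $a_t\sim\pi(\cdot\mid s_t)$ and $s_{t+1}\sim p(\cdot\mid a_t,s_t)$. The \emph{discounted occupancy measure} $\rho$ is the sum of the laws of the states $s_t$ with weights $\gamma^t$. In other words, it is the finite measure defined by
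\begin{equation}
\label{eq-rho}
\int_s d\rho(s)\,f(s)=\sum_{t=0}^\infty\gamma^t\,\E[f(s_t)].
\end{equation}
We make no ergodicity assumption.

For any quantity $f_\theta$, we write $\Delta f=f_\theta-f_{\theta_0}$ for its increment and $\nabla f$ for its gradient in $\theta$ at $\theta_0$. We use the usual rule for differentiating under an integral sign. Let $\mu$ be a finite measure and let $f_\theta(x)$ be measurable in $x$ and differentiable at $\theta_0$, with $|\Delta f(x)|\le C\|\theta-\theta_0\|$ for all $x$ and all $\theta$ near $\theta_0$. Then $\int d\mu\,\Delta f$ is differentiable at $\theta_0$, with gradient $\int d\mu\,\nabla f$. This is the bounded convergence theorem applied to the remainder $(\Delta f-(\theta-\theta_0)^\top\nabla f)/\|\theta-\theta_0\|$, which is at most $2C$ in absolute value and tends to zero at each $x$.

\section{Policy Gradients from Finite Differences}
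\label{sec-main}
We first prove the general theorem and then recall how it specializes to the two classical cases.

\subsection{General Policy Gradient Theorem}

\begin{theorem}[General Policy Gradient Theorem]
\label{th-main}
Let $V_\theta(s)$ be bounded and measurable in $s$ for each $\theta$, and differentiable at $\theta_0$ for each $s$. Suppose that its difference quotients are bounded, meaning that for some constant $L$,
\begin{equation}
\label{eq-L}
|\Delta V(s)|\le L\,\|\theta-\theta_0\|
\quad\text{for all $s$ and all $\theta$ in a neighborhood of $\theta_0$.}
\end{equation}
Then $\nabla Q$ and $\nabla J$ exist, and
\begin{equation}
\label{eq-main}
\nabla J=\int_s d\rho(s)\underbrace{\left[\nabla V(s)-\int_a d\pi(a\mid s)\,\nabla Q(a,s)\right]}_{I_G(s)}.
\end{equation}
\end{theorem}

\begin{proof}
The reward cancels in $\Delta Q$, leaving $\Delta Q(a,s)=\gamma\int_{s'}dp(s'\mid a,s)\,\Delta V(s')$. Hence
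\begin{equation}
\label{eq-finite}
\begin{aligned}
\int_s d\rho(s)\left[\Delta V(s)-\int_a d\pi(a\mid s)\,\Delta Q(a,s)\right]
&=\sum_{t=0}^\infty\E\left[\gamma^t\Delta V(s_t)-\gamma^{t+1}\Delta V(s_{t+1})\right]\\
&=\E[\Delta V(s_0)]=\Delta J,
\end{aligned}
\end{equation}
where the series telescopes because $\Delta V$ is bounded. Now differentiate both ends at $\theta_0$. The measures $p$, $\pi$ and $\rho$ are finite and do not vary with $\theta$, so by \eqref{eq-L} and bounded convergence the gradient passes under each of the three integrals in turn.
\end{proof}

The proof uses only the definitions \eqref{eq-defs} and \eqref{eq-rho}. It does not even use the fact that $\pi=\pi_{\theta_0}$. Thus \eqref{eq-main} remains true if $\pi$ and $\rho$ are replaced by any behavior policy and its occupancy measure, with $V$, $Q$ and $J$ still those of $\pi_\theta$.

\subsection{Stochastic and Deterministic Policies}
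The following specializations are those of \citet{ciosek2020}. We state them with hypotheses that justify the product rule and the chain rule directly. Both are in addition to the hypotheses of Theorem~\ref{th-main}.

\begin{corollary}[Stochastic Policies]
Suppose that $R$ is bounded and that $\pi_\theta(\cdot\mid s)$ has a density with respect to a fixed measure $da$. If, for each $s$, this density is differentiable at $\theta_0$ as a map into $L^1(da)$, then
\[
\nabla J=\int_s d\rho(s)\int_a da\,\nabla\pi(a\mid s)\,Q_{\theta_0}(a,s).
\]
\end{corollary}
\begin{proof}
Since $V_\theta(s)=\int_a d\pi_\theta(a\mid s)\,Q_\theta(a,s)$, the bracket on the left of \eqref{eq-finite} equals $\int_a da\,\Delta\pi(a\mid s)\,Q_\theta(a,s)$. By \eqref{eq-L}, $Q_\theta$ converges uniformly to the bounded function $Q_{\theta_0}$. The gradient $I_G(s)$ of the bracket is therefore $\int_a da\,\nabla\pi(a\mid s)\,Q_{\theta_0}(a,s)$.
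\end{proof}

\begin{corollary}[Deterministic Policies]
Let $A=\mathbb{R}^d$ and let $\pi_\theta(\cdot\mid s)$ be the Dirac measure at $\mu_\theta(s)$. If, for each $s$, the action $\mu_\theta(s)$ is differentiable at $\theta_0$ and $(a,\theta)\mapsto Q_\theta(a,s)$ is differentiable at $(\mu_{\theta_0}(s),\theta_0)$, then
\[
\nabla J=\int_s d\rho(s)\,\nabla\mu(s)\,\big[\nabla_aQ_{\theta_0}(a,s)\big]_{a=\mu_{\theta_0}(s)}.
\]
\end{corollary}
\begin{proof}
Apply the chain rule to $V_\theta(s)=Q_\theta(\mu_\theta(s),s)$. Of the two resulting terms, one is subtracted in $I_G(s)$ and the other is the stated integrand.
\end{proof}

\section{Regularity Analysis}
\label{sec-reg}
Nothing in this section is needed to prove Theorem~\ref{th-main}. Its purpose is to show that condition \eqref{eq-L}, which is not printed in the original statement, does not weaken the result.

For a value function that is differentiable at each state, the condition is automatic if $S$ is finite. By the mean value theorem, it holds if the gradient of $V_\theta(s)$ is bounded over all $s$ and all $\theta$ near $\theta_0$. It also holds if $\theta\mapsto V_\theta$ is differentiable in the supremum norm. However, smoothness at each state is not enough for \eqref{eq-main}. To show this, we adapt a classical type of counterexample to differentiation under the integral sign \citep{gelbaum1964}.

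\begin{lemma}[Smoothness at Each State Is Insufficient]
\label{lem-counter}
There is an ergodic Markov decision process with two actions, and a family of policies, such that $V_\theta(s)$ is uniformly bounded and infinitely differentiable in $(\theta,s)$, and the two sides of \eqref{eq-main} exist but differ.
\end{lemma}
\begin{proof}
Let $S=(0,1]$, $A=\{-1,1\}$ and $R(a,s)=a$. Let $p_0$ and every $p(\cdot\mid a,s)$ be uniform, so that the states are independent and identically distributed. For $\theta\in\mathbb{R}$, set
\[
\pi_\theta(a\mid s)=\frac{1+af_\theta(s)}{2},
\quad\text{where}\quad
f_\theta(s)=\frac{\theta^3s}{(\theta^2+s^2)^2}\in\left[-\tfrac12,\tfrac12\right].
\]
The mean reward at $s$ is $f_\theta(s)$, and $\int_0^1f_\theta(s)\,ds=\theta/(2+2\theta^2)$. It follows that
\[
J_\theta=\frac{\theta}{2(1-\gamma)(1+\theta^2)},
\qquad
V_\theta(s)=f_\theta(s)+\gamma J_\theta,
\qquad
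Q_\theta(a,s)=a+\gamma J_\theta.
\]
At $\theta_0=0$ we have $I_G(s)=\nabla f(s)=0$ for every $s$, whereas $\nabla J=1/(2-2\gamma)$.
\end{proof}

Some further condition is therefore needed. The original hypotheses concern only $V_\theta$, which does not depend on $p_0$, so the theorem asserts its formula for every initial distribution. We now show that any hypothesis with this consequence implies \eqref{eq-L}. We use the uniform boundedness principle \citep[Chapter~5]{rudin1987}: if a family of continuous linear functionals on a Banach space is bounded at each point, then it is bounded in norm.

\begin{lemma}[Bounded Difference Quotients Are Necessary]
\label{lem-nec}
Let each $V_\theta$ be bounded and measurable. If $\nabla J$ exists for every initial distribution $p_0$, then \eqref{eq-L} holds.
\end{lemma}
\begin{proof}
Otherwise there are parameters $\theta_k\to\theta_0$, distinct from $\theta_0$, for which the functions $g_k=(V_{\theta_k}-V_{\theta_0})/\|\theta_k-\theta_0\|$ satisfy $\sup_s|g_k(s)|\to\infty$. Consider the functionals $\mu\mapsto\int d\mu\,g_k$ on the Banach space of finite signed measures on $S$ with the total variation norm. Their norms are $\sup_s|g_k(s)|$, as Dirac measures show. At a probability measure $p_0$, their values are difference quotients of the corresponding $J$, and so are bounded in $k$. Every finite signed measure is a linear combination of two probability measures, so the functionals are bounded at each point. This contradicts the uniform boundedness principle.
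\end{proof}

\begin{corollary}[Exact Range of Validity]
Let $V_\theta(s)$ be bounded and measurable in $s$ for each $\theta$, and differentiable at $\theta_0$ for each $s$. Then \eqref{eq-main} holds for every $p_0$ if and only if \eqref{eq-L} holds.
\end{corollary}
\begin{proof}
Theorem~\ref{th-main} gives one direction and Lemma~\ref{lem-nec} gives the other.
\end{proof}

For one particular $p_0$, the exchanges of gradient and integral may be valid even though \eqref{eq-L} fails. The original proof takes two such exchanges for granted, and it applies a lemma about bounded functions to $\nabla V$. If we grant the same premises, our proof reduces to its one display.

\begin{observation}[Exchanges Taken as Hypotheses]
Suppose that $\nabla J=\int_s dp_0(s)\,\nabla V(s)$, that $\nabla Q(a,s)=\gamma\int_{s'}dp(s'\mid a,s)\,\nabla V(s')$, and that $\nabla V$ is bounded or merely $\rho$-integrable. Then \eqref{eq-main} holds.
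\end{observation}
\begin{proof}
Read \eqref{eq-finite} with $\nabla$ in place of $\Delta$. The integrals and the series converge absolutely because $\sum_t\gamma^t\,\E\|\nabla V(s_t)\|=\int_s d\rho(s)\,\|\nabla V(s)\|$ is finite.
\end{proof}

\section{Related Work}
\label{sec-related}
We group earlier derivations by the intermediate result on which they rely.

\subsection{Balance Equations}
\citet{ciosek2018,ciosek2020} introduce the state-to-state kernel of the policy and prove, in a chain of five equalities, that $\rho$ satisfies a balance equation, which they call the generalized eigenfunction property. A second chain of five equalities applies this property to $\nabla V$, and a rearrangement gives the theorem. The shift of index in their lemma is the same cancellation as our telescoping. Performing it on the integrand of the theorem, along a trajectory, replaces the kernel, the lemma and both chains with \eqref{eq-finite}. Performing it on increments also separates the algebra, which needs only a bounded and measurable value function, from the passage to the limit, which is what fails in Lemma~\ref{lem-counter}.

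\subsection{Unrolling the Bellman Equation}
The discounted derivations of \citet{sutton2000} and \citet{silver2014} differentiate the Bellman equation, substitute the result into itself repeatedly, and collect the multi-step transition probabilities into $\rho$. Each begins by differentiating the policy and so treats one kind of policy. Recent accounts such as that of \citet{ding2026} pass from the stochastic formula to the deterministic one by reparameterization. The proof of Theorem~\ref{th-main} has no recursion to solve and never differentiates the policy.

\subsection{Performance Difference Identities}
This line of work is the closest to ours. Substituting $V_{\theta_0}(s)=\int_a d\pi(a\mid s)\,Q_{\theta_0}(a,s)$ into \eqref{eq-finite} gives
\[
J_{\theta_0}-J_\theta=\int_s d\rho(s)\int_a d\pi(a\mid s)\,\big(Q_\theta(a,s)-V_\theta(s)\big),
\]
which is Lemma~6.1 of \citet{kakade2002}. A version with the two policies in these roles is used by \citet{mei2020}, and the same telescoping underlies potential-based reward shaping \citep{ng1999}.

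Obtaining gradients from such identities is also an established idea \citep{cao2007}. It appears in \citet{bhandari2019} for general state spaces and in \citet[Appendix~B.3]{arda2026} for average rewards. In those derivations the perturbed policy supplies the states and the current policy supplies the values. The measure then varies with $\theta$, so its continuity or differentiability has to be proved or assumed. In \eqref{eq-finite} the roles are exchanged. Only the value functions vary, and their regularity is already the hypothesis of the general theorem, so that step disappears.

\section{Conclusions}
We proved the general policy gradient theorem by showing that its formula is exact for finite differences and then taking a limit. The argument consists of one telescoping sum and bounded convergence, and it applies to arbitrary policies on arbitrary measurable spaces. We also showed that smoothness of the value function at each state does not suffice, and that bounded difference quotients are exactly what must be added for the formula to hold for every initial distribution.

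\end{document}
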